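# ONE FEASIBLE ARC PROVES THE MARGIN AND SCALING THEOREM FOR GEODESICALLY STRONGLY CONVEX SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a simpler proof of the main geometric theorem of *Certified Feasibility for Inexact Riemannian Frank–Wolfe on Strongly Convex Sets* (Anonymous, 2026, Theorem 5.1). The theorem provides a quadratic tangent-cone margin for geodesically strongly convex sets and a residual-free scaling inequality for exact Frank–Wolfe targets. We bend a geodesic chord into an arc that stays feasible and compute its two endpoint velocities by the chain rule. The initial velocity gives the margin. The final velocity gives the scaling inequality, through the derivative test for a function on an interval. The hypotheses and constants are unchanged. The proof needs no distortion bounds for the exponential map, and its scaling part uses no cones.

## 1 INTRODUCTION

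We consider Frank–Wolfe methods over a strongly convex subset of a Riemannian manifold. Each iteration minimizes a linear model over the set and steps along the geodesic toward the minimizer (Weber & Sra, 2023). Fast rates follow from a *scaling inequality*, which bounds the decrease of the model from below by a multiple of the squared distance to that minimizer.

In Euclidean space this inequality is classical (Vial, 1983; Goncharov & Ivanov, 2017). Its usual proof compares the minimizer with a displaced point of the chord. The midpoint yields half the sharp constant (Kerdreux et al., 2021a, Lemma 2.1), and points approaching the endpoint yield the full constant (Kerdreux et al., 2021b, Lemma 3.6). On a manifold, however, the model is not linear in the displacement. Scieur et al. (2026) introduced geodesic strong convexity of sets, considered displaced chord points, and obtained a scaling inequality with an additive residual through the double exponential map (preprint, Definition 3.4 and Section 6).

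Anonymous (2026, Theorem 5.1) replaced the residual by a multiplicative factor. Their proof, the only earlier one we know, has two stages. The first bounds the differential of the exponential map on shrinking balls and rescales the displacement by that bound. Two mean-value estimates then give a tangent-cone margin. The second stage derives an optimality condition on the contingent cone from approximating sequences and applies the margin to the resulting polar normal.

This leads to the following question.

*Can both conclusions be read directly from the definition of strong convexity?*

**Contributions.** First, we show that the displaced chord points can be chosen to form a smooth feasible arc with explicit endpoint velocities (Lemma 3.2). The displacement vanishes at both ends, so curvature does not enter these velocities.

Second, we obtain each part of the theorem from one end of this arc (Section 3). Neither part depends on the other.

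The theorem is due to Anonymous (2026), and our contribution is the proof. The idea of working at the end of the chord comes from the Euclidean argument above. The map used to build the arc is the textbook variation of a curve along a vector field (do Carmo, 1992, Chapter 9). For completeness, Section 4 recovers the accompanying convergence theorem by its standard argument. All proofs appear in Appendix A and use only basic properties of geodesics, parallel transport, and the exponential map.

## 2 Setting and geometry

Let $\mathcal M$ be a complete, connected Riemannian manifold of finite positive dimension, with distance $d$ and exponential map $\operatorname{Exp}$. We omit base points from inner products and norms. The hypotheses below are those of Anonymous (2026).

**Assumption 2.1 (set regularity).** The set $\mathcal C\subset\mathcal M$ is nonempty and compact. For $x,y\in\mathcal C$, there is exactly one minimizing geodesic $\gamma_{xy}\colon[0,1]\to\mathcal M$ from $x$ to $y$, and its image is in $\mathcal C$. We write $\operatorname{Log}_x y:=\dot\gamma_{xy}(0)$.

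An initial piece of a minimizing geodesic is again minimizing, so

$$\operatorname{Log}_x\gamma_{xy}(t)=t\operatorname{Log}_x y,\qquad 0\le t\le1. \tag{1}$$

**Definition 2.2 (strongly convex set; Scieur et al., 2026).** For $\alpha>0$, such a set $\mathcal C$ is *geodesically $\alpha$-strongly convex* if, for all $x,y\in\mathcal C$, $t\in[0,1]$, and $z\in\mathcal M$,

$$d(z,\gamma_{xy}(t))\le\alpha\,t(1-t)\,d^2(x,y)\quad\Longrightarrow\quad z\in\mathcal C. \tag{2}$$

The scaling inequality involves the differential of the logarithm and needs one more hypothesis.

**Assumption 2.3 (smooth logarithm).** There is an open set $V\supseteq\mathcal C$ such that $(x,y)\mapsto\operatorname{Log}_x y$ extends smoothly to $V\times V$, with $\operatorname{Exp}_x\operatorname{Log}_x y=y$.

This is part of the normal-neighbourhood condition of Anonymous (2026, Assumption 2.4), and it is the only part we use.

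## 3 Geometry of strongly convex sets from one arc

The *contingent cone* at $p\in\mathcal C$ and its polar are

$$T_{\mathcal C}(p):=\Big\{v\in T_p\mathcal M:\ \liminf_{t\to0^+}\tfrac1t\operatorname{dist}(\operatorname{Exp}_p(tv),\mathcal C)=0\Big\},$$

$$T_{\mathcal C}(p)^\circ:=\{n\in T_p\mathcal M:\ \langle n,v\rangle\le0\ \text{ for all }v\in T_{\mathcal C}(p)\}.$$

**Theorem 3.1 (margin and scaling; Anonymous, 2026, Theorem 5.1).** *Suppose that Assumption 2.1 holds and that $\mathcal C$ is geodesically $\alpha$-strongly convex.*

*(i)* Margin. *For $p,q\in\mathcal C$ and $w\in T_p\mathcal M$ with $\|w\|\le1$,*

$$\operatorname{Log}_p q+\alpha\,d^2(p,q)\,w\in T_{\mathcal C}(p). \tag{3}$$

*Hence every $n\in T_{\mathcal C}(p)^\circ$ satisfies*

$$\langle n,\operatorname{Log}_p q\rangle\le-\alpha\,d^2(p,q)\,\|n\|. \tag{4}$$

*(ii)* Scaling. *Suppose that Assumption 2.3 also holds. Write $D_q\operatorname{Log}_x$ for the differential of $\operatorname{Log}_x$ at $q$ and $\sigma_{\min}$ for the least singular value. Then*

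$$m_{\log}:=\min_{x,q\in\mathcal C}\sigma_{\min}(D_q\operatorname{Log}_x)>0.$$

*If $F$ is $C^1$ near $\mathcal C$, $x\in\mathcal C$, and $q$ minimizes $\langle\operatorname{grad}F(x),\operatorname{Log}_x\cdot\,\rangle$ over $\mathcal C$, then*

$$-\langle\operatorname{grad}F(x),\operatorname{Log}_x q\rangle\ \ge\ \alpha\,m_{\log}\,\|\operatorname{grad}F(x)\|\,d^2(x,q). \tag{5}$$

*In particular, if $\nu:=\min_{\mathcal C}\|\operatorname{grad}F\|>0$, the left side is at least $\sigma d^2(x,q)$ with $\sigma:=\alpha m_{\log}\nu>0$.*

Both parts follow from one construction.

**Lemma 3.2 (feasible arc).** *Under the hypotheses of Theorem 3.1(i), let $p,q\in\mathcal C$, $\gamma:=\gamma_{pq}$, and $\ell:=d(p,q)$. For a parallel field $W$ along $\gamma$ with $\|W\|\le1$, put*

$$c(t):=\operatorname{Exp}_{\gamma(t)}\!\big(\alpha\ell^2\,t(1-t)\,W(t)\big),\qquad 0\le t\le 1.$$

*Then $c$ is a smooth curve in $\mathcal C$ from $p$ to $q$, and*

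$$\dot c(0)=\dot\gamma(0)+\alpha\ell^2W(0),\qquad \dot c(1)=\dot\gamma(1)-\alpha\ell^2W(1). \tag{6}$$

Parallel transport preserves norms, so we may prescribe $W$ at either endpoint to be any vector of norm at most one. With $W(0)=w$, the vector in (3) is the initial velocity of a feasible curve, which gives part (i). For part (ii), we point $W(1)$ in the direction of steepest descent of the linear model. The model cannot be increasing as the arc arrives at its minimizer, and this gives (5).

**Remark 3.3 (comparison with the original proof).** Anonymous (2026, Appendix A.2) displaces the chord inside the fixed space $T_p\mathcal M$. The exponential map distorts that displacement, so it must be shrunk before (2) applies, and the error from shrinking must then be estimated. We displace at $\gamma(t)$, the centre of the ball in (2), where the full radius is available at once. The local Lipschitz constants, the corrected directions, and the two estimates built on them give way to one use of the chain rule.

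In part (ii), optimality is tested along a single smooth curve. This removes the sequential optimality condition, the polar cone, and the appeal to part (i). We retain from the original proof the use of identity (1) and the closing singular-value and compactness steps.

## 4 Convergence of certified updates

This section records how the geometry enters the algorithm. It follows Anonymous (2026, Theorem 4.1 and Corollary 4.2(ii)) and the usual Frank–Wolfe induction (Jaggi, 2013). We claim no new idea here, and Theorem 3.1 does not depend on it.

Let $F$ be $C^1$ near $\mathcal C$, with

$$0\le F(y)-F(x)-\langle\operatorname{grad}F(x),\operatorname{Log}_x y\rangle\le\tfrac L2d^2(x,y),\qquad x,y\in\mathcal C. \tag{7}$$

Start from $x_0\in\mathcal C$ and fix $\delta,\kappa\ge0$. Iteration $k$ uses a step $\eta_k\in(0,1]$ and a target $q_k\in\mathcal C$ that minimizes the linear model at $x_k$ to within $\delta_k\le\delta\eta_k$. With $d_k:=d(x_k,q_k)$, we call the update *certified* if

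$$e_k:=d\big(x_{k+1},\gamma_{x_kq_k}(\eta_k)\big)\le\min\{\alpha\eta_k(1-\eta_k),\ \kappa\eta_k^2\}\,d_k^2. \tag{8}$$

Write $h_k:=F(x_k)-\min_{\mathcal C}F$ and $g_k:=-\langle\operatorname{grad}F(x_k),\operatorname{Log}_{x_k}q_k\rangle$. Put $G:=\max_{\mathcal C}\|\operatorname{grad}F\|$, $D:=\operatorname{diam}\mathcal C$, and $B:=L/2+G\kappa$.

**Proposition 4.1 (feasibility and rates).** *Under (7) and the hypotheses of Theorem 3.1(i), every finite or infinite sequence of certified updates has the following properties.*

*(i) All iterates are feasible, and*

$$h_{k+1}\le h_k-\eta_kg_k+\tfrac L2\eta_k^2d_k^2+Ge_k\le(1-\eta_k)h_k+\eta_k\delta_k+B\eta_k^2d_k^2. \tag{9}$$

*(ii) If $m\ge2$ and $\eta_k=2/(k+m)$ for all $k\ge k_0$, then*

$$h_k\le\frac{\max\{(k_0+m)h_{k_0},\ 4(BD^2+\delta)\}}{k+m},\qquad k\ge k_0.$$

*(iii) If Assumption 2.3 holds, $\delta=0$, $\nu>0$, and $\eta_k\equiv\eta$ with $B\eta\le\sigma/2$, then $h_k\le(1-\eta/2)^kh_0$.*

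Both realizations of Anonymous (2026) produce certified updates. Their numerical realization enforces (8) through its acceptance test. Their retraction realization has $e_k\le K\eta_k^rd_k^r$, with $r\ge2$, when $\eta_kd_k\le r_0$. It halves the step until this domain condition and $K\eta_k^{r-1}d_k^{r-2}\le\alpha(1-\eta_k)$ both hold, which gives (8) with $\kappa=KD^{r-2}$. Since $d_k\le D$, all steps below a fixed threshold pass unchanged. Thus (ii) covers their shifted schedule with $k_0=0$ and their backtracked schedule with a finite $k_0$.

## 5 Conclusion and limitations

The tangent-cone margin and the scaling inequality are first-order statements at the two ends of one feasible arc. This observation proves the theorem at full strength with a single chain-rule computation. As in the original statement, the scaling inequality requires an exact oracle and a smooth logarithm. We do not revisit the rotation-ball formulas or the finite-precision analysis of Anonymous (2026).

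## A PROOFS

Sections A.1 and A.2 contain the entire proof of the main theorem. Section A.3 treats convergence.

### A.1 Proof of Lemma 3.2 (feasible arc)

Put $s(t):=\alpha\ell^2t(1-t)$ and $H(s,t):=\operatorname{Exp}_{\gamma(t)}(sW(t))$, so that $c(t)=H(s(t),t)$. By completeness, $H$ is defined and smooth on $\mathbb R\times[0,1]$. The geodesic $H(\cdot,t)$ starts at $\gamma(t)$ and has speed at most one. Hence $d(c(t),\gamma(t))\le s(t)$, and $c(t)\in\mathcal C$ by (2).

We have $H(0,t)=\gamma(t)$ and $\partial_sH(0,t)=W(t)$. At $t\in\{0,1\}$, where $s(t)=0$, it follows that $c(t)=\gamma(t)$ and, by the chain rule, $\dot c(t)=\dot\gamma(t)+s'(t)W(t)$. Since $s'(0)=\alpha\ell^2=-s'(1)$, this is (6). □

### A.2 Proof of Theorem 3.1 (margin and scaling)

*Proof of part (i).* Take the arc from $p$ to $q$ with $W(0)=w$. By (6), $v:=\dot c(0)$ is the vector in (3). The smooth curves $c(t)$ and $\operatorname{Exp}_p(tv)$ have the same position and velocity at $t=0$, so Taylor's formula in a chart gives

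$$\operatorname{dist}(\operatorname{Exp}_p(tv),\mathcal C)\le d(\operatorname{Exp}_p(tv),c(t))=o(t).$$

This proves (3). Inequality (4) is trivial for $n=0$. Otherwise, take $w=n/\|n\|$ in (3) and pair with $n$. □

*Proof of part (ii).* Let $\phi(y):=\langle\operatorname{grad}F(x),\operatorname{Log}_x y\rangle$, a smooth function on $V$, and put

$$u:=\operatorname{grad}\phi(q)=(D_q\operatorname{Log}_x)^*\operatorname{grad}F(x).$$

Along $\gamma:=\gamma_{xq}$, identity (1) gives $\phi(\gamma(t))=t\phi(q)$, so $\langle u,\dot\gamma(1)\rangle=\phi(q)$.

Take the arc from $x$ to $q$ with $W(1)=-u/\|u\|$, or with $W=0$ if $u=0$. The arc is feasible and $q$ minimizes $\phi$ on $\mathcal C$, so $\phi\circ c$ attains its minimum on $[0,1]$ at $t=1$. By (6),

$$0\ \ge\ (\phi\circ c)'(1)\ =\ \langle u,\dot c(1)\rangle\ =\ \phi(q)+\alpha\,d^2(x,q)\,\|u\|.$$

A linear map between spaces of equal dimension has the same singular values as its adjoint. Thus $\|u\|\ge m_{\log}\|\operatorname{grad}F(x)\|$, which proves (5).

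Finally, differentiating $\operatorname{Exp}_x\operatorname{Log}_x y=y$ in $y$ shows that each $D_q\operatorname{Log}_x$ is invertible. Its least singular value is therefore a positive continuous function on the compact set $\mathcal C\times\mathcal C$, so $m_{\log}>0$. The bound with $\sigma$ follows from $\|\operatorname{grad}F(x)\|\ge\nu$. □

### A.3 Proof of Proposition 4.1 (feasibility and rates)

(i) If $x_k\in\mathcal C$, then (8) and (2) give $x_{k+1}\in\mathcal C$. The function $F$ is $G$-Lipschitz on $\mathcal C$, because minimizing geodesics between feasible points stay in $\mathcal C$. Apply the upper bound in (7) from $x_k$ to $\gamma_{x_kq_k}(\eta_k)$, using (1), and the Lipschitz bound from there to $x_{k+1}$. This gives the first inequality in (9). The lower bound in (7), taken toward a minimizer of $F$, and the accuracy of $q_k$ give $g_k\ge h_k-\delta_k$. Together with (8), this gives the second inequality.

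(ii) Let $A$ be the numerator of the claimed bound, which holds at $k_0$ by definition. If it holds at $k$, put $n:=k+m\ge2$. Then (9) gives

$$h_{k+1}\le\Big(1-\frac2n\Big)\frac An+\frac{4(BD^2+\delta)}{n^2}\le\frac{A(n-1)}{n^2}\le\frac A{n+1}.$$

(iii) Theorem 3.1(ii) gives $d_k^2\le g_k/\sigma$, and $g_k\ge h_k\ge0$ because $\delta=0$. By (8) and the first inequality in (9),

$$h_{k+1}\le h_k-\eta\,(1-B\eta/\sigma)\,g_k\le(1-\eta/2)\,h_k.\qquad\square$$
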